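# THE BEST EFFICIENT OVERLAP WITH AN I.I.D. SPIKE IN TENSOR PCA IS A FIXED POINT OF STATE EVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study tensor PCA, where a spike has to be found in $\mathbf T=\beta\boldsymbol v^{\otimes k}+\mathbf Z\in(\mathbb R^n)^{\otimes k}$ with Gaussian noise $\mathbf Z$. Cutting an edge of a trace invariant is a known way to turn a detection statistic into an estimator. We apply such cuts to the derivatives of an arbitrary algorithm, used as a black box, and obtain three unconditional results. (i) Let $k\ge2$, let the spike have i.i.d. entries of finite positive variance, and let $\beta$ be proportional to $\sqrt n$. At all but countably many signal strengths, the best overlap that polynomial-time algorithms reach with probability close to one is a fixed point of the state evolution of approximate message passing. (ii) In the usual hard phase with three fixed points, any such algorithm that exceeds the lowest one by a constant can be converted into one that approaches the highest, at an arbitrarily small cost in signal. No estimator exceeds the highest one. (iii) Let $k\ge3$, let $\boldsymbol v$ be uniform on the sphere, and let $\log^2n\le\beta\le n^{k/4}/\log^{3k}n$. For every fixed $\eta>0$, a test with constant advantage on $[\beta,(1+\eta)\beta]$ yields a recovery algorithm at $(1+\eta)\beta$, with a time overhead of $n^{O(\log n)}$.

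## 1 INTRODUCTION

Higher moments and multiway measurements are stored as tensors, and extracting their low-rank structure often seems to need more signal than statistics alone would require. The standard model for this phenomenon is tensor PCA (Richard & Montanari (2014)). One observes

$$\mathbf T=\beta\boldsymbol v^{\otimes k}+\mathbf Z,\tag{1}$$

where $\boldsymbol v\in\mathbb R^n$ is an unknown unit vector, $\beta$ is the signal strength, and the $n^k$ entries of $\mathbf Z$ are independent standard Gaussians.

Our starting point is the framework of Anonymous (n.d.). There, a graph defines a trace invariant that detects the spike, and cutting one of its edges gives a matrix that recovers it. That work asks how much better other graphs can do, and it allows for a phase with detection but no recovery. We consider both questions for all algorithms with a given running time. Can one improve a little on the known estimators without solving the whole problem? Can one detect without being able to recover?

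**Related work** When $\beta$ is of order $\sqrt n$, approximate message passing (AMP) is described by a scalar recursion called state evolution (Richard & Montanari (2014)). The Bayes-optimal overlap is also a fixed point of this recursion, and in the *hard phase* it is higher than the one AMP reaches (Lesieur et al. (2017), Lelarge & Miolane (2019)). In matrix models, AMP is known to be optimal among first-order methods (Celentano et al. (2020)) and constant-degree polynomials (Montanari & Wein (2022)). Low-degree lower bounds for tensor estimation appear in Kunisky et al. (2024) and Fu & Sohn (2026). These results do not constrain algorithms outside the classes they treat.

For a uniform spike, the statistical thresholds of detection and recovery coincide (Jagannath et al. (2020)). Between $\sqrt n$ and $n^{k/4}$, signal can be traded for running time (Wein et al. (2019), Li (2025)), and some of the fastest methods are analysed for detection only (Schmidhuber et al. (2024), Hastings (2026)). An estimator easily gives a test (Brennan & Bresler (2020)). In the other direction, Bogdanov et al. (2025) reduce search to decision for sparse noisy linear equations, losing a factor of about $n$ in the number of equations. Hirahara & Shimizu (2024) and Nagda & Raghavendra (2025) prove equivalences between weak and strong hardness for planted clique.

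Our main contribution is that state evolution can be run *backwards* on any algorithm. If an algorithm estimates a few coordinates well, it must hold a good enough estimate of the others, and we extract that estimate from a melon matrix of its gradient. Between the AMP fixed point and the next one, the forward recursion decreases the overlap, so the backward recursion increases it. This gives Theorem 3, which to our knowledge is the first result showing that state evolution governs the class of all polynomial-time algorithms. A version of the same idea for vanishing overlaps gives Theorem 4, which turns detection into recovery with a loss of only $1+\eta$.

The forward step is the familiar leave-out boosting argument, as in Mossel et al. (2016). Averaged gradients of a smoothed function were used to find its relevant subspace by De et al. (2021). The splitting of Gaussian observations is used as in Brennan et al. (2018).

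**Notations** Norms of tensors are Euclidean. The overlap of two nonzero vectors is $\operatorname{ov}(\boldsymbol u,\boldsymbol x)=\langle\boldsymbol u,\boldsymbol x\rangle^2/(\|\boldsymbol u\|^2\|\boldsymbol x\|^2)$. The unfolding of $\mathbf Y$ with rows indexed by position $a$ is $\mathbf Y_{(a)}$, so $\mathbf Y_{(a)}\mathbf Y_{(a)}'^{\top}$ is the melon with its edge $a$ cut. For $S\in[n]^{k-1}$ we write $x_S=\prod_{l}x_{S_l}$ and

$$T_{i|S}=k^{-1/2}\sum_{a=1}^kT_{S\text{ with }i\text{ inserted at position }a}.$$

The same combination of partial derivatives is $\partial_{i|S}$.

**Computational convention** Algorithms may use real arithmetic, Gaussian and uniform samples, and diagonalization of symmetric matrices. The order $k$ is fixed and $n\to\infty$.

## 2 GENERAL FRAMEWORK FOR AN ARBITRARY ALGORITHM

### 2.1 How do we measure an algorithm?

In Sections 2.1–2.3, $k\ge2$ and $\pi$ is the law of a nonconstant real variable $X$ with $\mathbb EX^2=1$. The instance *at level* $\lambda>0$ is

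$$\mathbf T=\sqrt{\frac{\lambda}{kn^{k-1}}}\;\boldsymbol x^{\otimes k}+\mathbf Z,\qquad x_1,\dots,x_n\ \text{i.i.d. with law }\pi.\tag{2}$$

This is (1) with $\beta^2\approx\lambda n/k$. With $G$ an independent standard Gaussian, the state evolution map $\Psi_\lambda$ on $[0,1]$ is

$$\Psi_\lambda(q)=\psi(\lambda q^{k-1}),\qquad\psi(\gamma)=\mathbb E\big[\mathbb E[X\mid\sqrt\gamma X+G]^2\big].\tag{3}$$

A nonempty class $\mathcal K$ of randomized algorithms is *closed* if it contains every polynomial-time algorithm that calls a member of $\mathcal K$ on tensors of dimension at most $n$. Examples are polynomial time, time $R(n)n^{O(1)}$ or $R(n)n^{O(\log n)}$ for a nondecreasing $R$, their quantum versions, and the class of all estimators.

An overlap $q\in[0,1]$ is *attainable* by $\mathcal K$ at level $\lambda$ if, for every $\delta>0$, some member of $\mathcal K$ satisfies

$$\mathbb P\big(\operatorname{ov}(\hat{\boldsymbol x},\boldsymbol x)\ge q-\delta\big)\ge1-\delta\quad\text{for all large }n.$$

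Let $Q_0(\lambda)$ be the largest attainable overlap. It is nondecreasing, since one can add noise. Its right limit $Q(\lambda)=\lim_{\lambda'\downarrow\lambda}Q_0(\lambda')$ therefore equals $Q_0(\lambda)$ at all but countably many $\lambda$.

### 2.2 How do we improve it?

The first way is to contract $\mathbf T$ with the estimate and denoise the result.

**Lemma 1 (forward step).** *For a closed class and $\lambda'>\lambda$, we have $Q_0(\lambda')\ge\Psi_\lambda(Q_0(\lambda))$.*

The second way is to watch how the algorithm treats a few artificial coordinates. Fix an integer $M$. The *core* of a tensor consists of the entries whose indices all exceed $M$. The *border* consists of the entries in which exactly one position carries an index at most $M$. A border $\mathbf G$ has $k$ blocks $\mathbf G^1,\dots,\mathbf G^k$, according to that position.

> **Algorithm 1: Backward step associated to an estimator $A$**
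>
> **Input:** The core of $\mathbf T$, an estimator $A$ with coordinates in a finite alphabet, and constants $M,\tau$.
>
> **Goal:** Find the directions that $A$ uses.
>
> 1. Draw independent standard Gaussian borders $\mathbf Y,\mathbf G,\mathbf G'$. Complete the core once with $(\mathbf Y+\mathbf G)/\sqrt2$ and once with $(\mathbf Y+\mathbf G')/\sqrt2$. Fill the remaining entries with fresh noise.
> 2. Run $A$ independently on both tensors. If the outputs agree on coordinates $1,\dots,M$, record $\sum_{a\ne a'}\mathbf G^a_{(a')}(\mathbf G'^a_{(a')})^\top$. Otherwise record $0$.
> 3. Average $n^{k+1}$ independent records and symmetrize, obtaining $\hat{\boldsymbol H}$.
>
> **Result:** The span $V$ of the eigenvectors of $\hat{\boldsymbol H}$ with eigenvalue above $\tau$.

With high probability $V$ has bounded dimension, so its best vector can be found with a small held-out part of the signal.

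**Lemma 2 (backward step).** *For a closed class and $\lambda'>\lambda$, we have $\Psi_\lambda(Q_0(\lambda'))\ge Q_0(\lambda)$.*

### 2.3 Phase transition for a general class of algorithms

**Theorem 3.** *In model (2), for every closed class and every $\lambda>0$,*

$$Q(\lambda)=\Psi_\lambda(Q(\lambda)).$$

*If $Q(\lambda)>0$, there are also points $q>Q(\lambda)$, arbitrarily close to $Q(\lambda)$, with $\Psi_\lambda(q)<q$.*

The second statement excludes positive fixed points that repel from above. When the fixed points are isolated, additional running time either leaves $Q(\lambda)$ unchanged or makes it jump to a higher fixed point.

### 2.4 Recovery threshold for a general test

We return to model (1), with $k\ge3$. The *advantage* of a test at strength $b$ is its acceptance probability on $b\boldsymbol v^{\otimes k}+\mathbf Z$, with $\boldsymbol v$ uniform on the sphere, minus its acceptance probability on $\mathbf Z$.

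Let $\chi(\mathbf T)$ be the probability that the test accepts a Haar-random orthogonal transform of $\mathbf T$. Given $\eta>0$, set

$$\rho=(1+\eta)^{-1/5},\qquad\sigma=\sqrt{1-\rho^2},\qquad\Phi(\mathbf T)=\mathbb E_{\mathbf G}\,\chi(\rho\mathbf T+\sigma\mathbf G),$$

where $\mathbf G$ is a standard Gaussian tensor. The function $\Phi$ is orthogonally invariant and takes the place of a trace invariant. We act on a function $f(\mathbf T)$ with values in $(\mathbb R^n)^{\otimes j}$ by three operations, where $I$ denotes the remaining indices:

$$
\begin{aligned}
(\mathcal Bf)_{S,I}&=n^{-1/2}\sum_i\partial_{i|S}f_{i,I}&&(j\ge1),\\
\mathcal C_af&=n^{-1/2}\,(\text{contraction of positions }1\text{ and }a\text{ of }f)&&(2\le a\le j),\\
(\mathcal Ff)_{i,I}&=n^{-1/2}\sum_S(T_{i|S}-\partial_{i|S})f_{S,I}&&(j\ge k-1).
\end{aligned}\tag{4}
$$

The backward operation $\mathcal B$ raises the order by $k-2$, and $\mathcal C_a$ lowers it by $2$. The forward operation $\mathcal F$, a power iteration with its Onsager correction, lowers it by $k-2$.

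> **Algorithm 2: One recovery trial associated to a test**
>
> **Input:** A tensor $\mathbf T$, the test, and a depth $J=O(\log n)$.
>
> **Goal:** Produce a candidate for $\boldsymbol v$.
>
> 1. Choose at random a word $w$ of length $J$ in $\mathcal B,\mathcal C_2,\dots,\mathcal C_{kJ}$, and an integer $1\le i\le J+2$. Give up if $g=\mathcal F^iw\nabla\Phi$ is undefined.
> 2. Estimate $g(\mathbf T)$ by Monte Carlo, obtaining $\hat g$.
>
> **Result:** A random column of $\hat g_{(1)}$, normalized.

The full algorithm repeats this trial on noisier copies of the input and selects a candidate with held-out signal.

**Theorem 4.** *Fix $k\ge3$ and $\alpha,\eta>0$. There are a constant $C$ and an oracle algorithm running in time $n^{O(\log n)}$ with the following property. Let $\log^2n\le\beta\le n^{k/4}/\log^{3k}n$, and let the oracle be a test with advantage at least $\alpha$ at every strength in $[\beta,(1+\eta)\beta]$. Then, for every unit vector $\boldsymbol v$ and every $\beta'\in[(1+\eta)\beta,n^k]$, the output on $\beta'\boldsymbol v^{\otimes k}+\mathbf Z$ satisfies*

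$$\operatorname{ov}(\hat{\boldsymbol v},\boldsymbol v)\ge\frac{\beta'^2}{\beta'^2+Cn}\quad\text{with probability }1-o(1).$$

## 3 SOME APPLICATIONS

### 3.1 The hard phase cannot be partly solved

**Corollary 5.** *Suppose that $\Psi_\lambda$ has exactly three fixed points $q_1<q_2<q_3$, and that $\Psi_\lambda(q)>q$ on $(q_2,q_3)$. If a closed class attains some overlap above $q_1$ at level $\lambda$, then it attains $q_3$ at every level $\lambda'>\lambda$. No estimator attains more than $q_3$ at level $\lambda$.*

State evolution started from zero converges to $q_1$. The usual conjecture is that no polynomial-time algorithm does better in the hard phase. By Corollary 5, this follows from the much weaker-looking assumption that $q_3$ is out of reach in polynomial time at some $\lambda'>\lambda$.

### 3.2 A spike with a small known component

Take $k=3$ and $\pi=\mathcal N(m,1-m^2)$. The fixed point equation is the cubic

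$$q-m^2=(1-m^2)\lambda q^2(1-q).$$

For fixed $\lambda>4$ and small $m>0$, it has three simple roots in $(0,1)$ and Corollary 5 applies. Here $q_1=m^2+O(m^4)$ and $q_3\to(1+\sqrt{1-4/\lambda})/2$ as $m\to0$. Thus any constant improvement on $q_1$, however small $q_1$ is, can be amplified to an overlap above $1/2$.

### 3.3 No phase of detection without recovery

**Corollary 6.** *Let $k\ge3$. Suppose that a test runs in nondecreasing time $R(n)$ and has advantage at least a constant $\alpha>0$ on $[\beta,2\beta]$ for all large $n$. Then the following can be done in time $R(n)n^{O(\log n)}$.*

*(a) If $\beta/\sqrt n\to\infty$ and $\beta\le n^{k/4}/\log^{3k}n$, one reaches overlap $1-o(1)$ with high probability at strength $(1+\eta)\beta$, for each fixed $\eta>0$.*

*(b) If $\beta=\sqrt{\lambda n/k}$, then for $\pi=\mathcal N(0,1)$ and each $\lambda'>\lambda$, one attains the largest overlap that any estimator attains at level $\lambda'$.*

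The size of the loss matters here. At $\beta=n^{k/4}\ell^{-(k-2)/4}$, the standard algorithms take time roughly $n^{O(\ell)}$. Losing a constant factor in $\beta$ would multiply this exponent by a constant, whereas the overhead $n^{O(\log n)}$ is of lower order once $\ell\gg\log n$.

## 4 CONCLUSION

Cutting edges of the derivatives of an algorithm lets state evolution run in both directions. For i.i.d. spikes at the scale $\sqrt n$, this forces the best overlap of every closed class onto a fixed point. For uniform spikes, it turns tests into estimators with an arbitrarily small loss of signal.

We do not determine which fixed point polynomial time reaches, so we prove no hardness result. The reductions have large constants and are not meant for practical use. It remains open whether Theorem 4 holds with polynomial overhead, or for priors that are not rotation invariant.

## REFERENCES

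Anonymous. A new framework for tensor PCA based on trace invariants. Manuscript under double-blind review, n.d.

A. Bogdanov, A. Rosen, and K. Z. Tan. Sample efficient search to decision for kLIN. *CRYPTO*, 2025.

C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

A. De, E. Mossel, and J. Neeman. Robust testing of low dimensional functions. *STOC*, 2021.

D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 57, 2011.

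R. Gurau. *Random Tensors*. Oxford University Press, 2017.

M. B. Hastings. Accelerating classical and quantum tensor PCA. arXiv:2602.10366, 2026.

S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. *STOC*, 2024.

A. Jagannath, P. Lopatto, and L. Miolane. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.*, 30, 2020.

D. Kunisky, C. Moore, and A. S. Wein. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735, 2024.

M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*, 173, 2019.

T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. *ISIT*, 2017.

Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904, 2025.

A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.

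E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 26, 2016.

A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. Preprint, 2025.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

A. Schmidhuber, R. O'Donnell, R. Kothari, and R. Babbush. Quartic quantum speedups for planted inference. arXiv:2406.19378, 2024.

A. S. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

## A USEFUL THEOREMS

Below, $Z,G$ are independent standard Gaussian vectors and $U_\rho h(z)=\mathbb Eh(\rho z+\sqrt{1-\rho^2}G)$.

- **Scalar channel** (Guo et al. (2011)): $\psi$ is continuous and strictly increasing on $[0,\infty)$, with limit $1$.
- **Splitting:** If $\mathbf T$ has strength $b$, then $\theta\mathbf T+\sqrt{1-\theta^2}\mathbf G$ and $\sqrt{1-\theta^2}\mathbf T-\theta\mathbf G$ have the same spike, independent noises, and strengths $\theta b$ and $\sqrt{1-\theta^2}\,b$.
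- **Gaussian shift:** The density of $\mathcal N(\mu,I)$ with respect to $\mathcal N(0,I)$ has second moment $e^{\|\mu\|^2}$.
- **Hermite expansion** (Nualart (2006), Chapter 1): $U_\rho$ multiplies the component $h_d$ of degree $d$ by $\rho^d$, and $\mathbb E\|\nabla h_d\|^2=d\,\mathbb Eh_d^2$. For a vector field $u$, the divergence $\delta(u)=\sum_e(Z_e-\partial_e)u_e$ is the adjoint of $\nabla$ and has mean zero. It raises the Hermite degree by one, and
$$\mathbb E\,\delta(u)^2=\mathbb E\|u\|^2+\mathbb E\sum_{e,e'}\partial_eu_{e'}\,\partial_{e'}u_e.\tag{5}$$
- **Reverse hypercontractivity** (Borell (1982)): For $h\ge0$ and $\nu=(1-\rho^2)/(1+\rho^2)$,
$$\mathbb E\big[(U_\rho h)^{-\nu}\big]\le1/\mathbb E[h^\nu].\tag{6}$$

## B PROOFS

We first state two auxiliary lemmas. They are proved at the end.

**Lemma 7 (selection).** *Let $\boldsymbol u_1,\dots,\boldsymbol u_N$ be unit vectors independent of the noise in $\mathbf T'=b\boldsymbol v^{\otimes k}+\mathbf Z'$. With probability at least $1-1/n$, the one that maximizes $|\langle\mathbf T',\boldsymbol u^{\otimes k}\rangle|$ satisfies*

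$$|\langle\boldsymbol u,\boldsymbol v\rangle|^k\ge\max_l|\langle\boldsymbol u_l,\boldsymbol v\rangle|^k-2\sqrt{2\log(2nN)}/b.$$

In model (2), apply this to a net of the unit sphere of a subspace $V$ of bounded dimension. An independent copy at any fixed positive level then gives, with high probability, a vector whose overlap is within any fixed $\delta>0$ of $\|P_V\boldsymbol x\|^2/n$. Here $P_V$ is the orthogonal projection.

For a fixed spike, write $\|f\|_2^2=\mathbb E_{\mathbf Z}\|f\|^2$. The adjoint of $\mathcal B$ for this norm is

$$(\mathcal B^*g)_{i,I}=n^{-1/2}\sum_S(Z_{i|S}-\partial_{i|S})g_{S,I}.$$

**Lemma 8.** *If $g$ is a polynomial of degree at most $d$ in $\mathbf Z$, then $\|\mathcal B^*g\|_2^2\le(1+k^2(d+1)/n)\|g\|_2^2$.*

### Proof of Lemma 1

Let $q=Q_0(\lambda)$ and fix $\lambda<\lambda_1<\lambda'$. Split the input into $\mathbf T$ at level $\lambda_1$ and a held-out copy. Choose $L$ with $\lambda_1(1-1/L)^{k-1}>\lambda$, and divide $[n]$ into $L$ nearly equal groups. Fix $\delta>0$.

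For a group $\Gamma$, the subtensor on its complement has dimension $n'=n-|\Gamma|$ and level $\lambda_1(n'/n)^{k-1}\ge\lambda$. Add noise to bring it to level $\lambda$, and run an algorithm from the class. It gives a unit vector $\boldsymbol u$ supported off $\Gamma$, with $\langle\boldsymbol u,\boldsymbol x\rangle^2\ge(q-\delta)n'$, except with probability $\delta/L$.

For $i\in\Gamma$, compute

$$y_i=\sum_ST_{i|S}u_S=\mu x_i+g_i,\qquad\mu=\sqrt{\lambda_1}\,\big(\langle\boldsymbol u,\boldsymbol x\rangle/\sqrt n\big)^{k-1}.$$

Given $\mu$, the pairs $(x_i,g_i)$ are i.i.d. with law $\pi\otimes\mathcal N(0,1)$. Apart from the failure above and an event of probability $o(1)$,

$$\lambda(q-\delta)_+^{k-1}\le\mu^2\le2\lambda_1.$$

For each $\mu$, some bounded continuous piecewise linear function $h$ satisfies

$$\mathbb E\big(X-h(\mu X+G)\big)^2<1-\psi(\mu^2)+\delta.$$

Both sides are continuous in $\mu$, so finitely many functions suffice for all $\mu^2\le2\lambda_1$. Let $V$ be spanned by the vectors $(h(y_i))_{i\in\Gamma}$, extended by zero, over these functions and all groups. Its dimension is bounded. By the law of large numbers, with probability at least $1-\delta-o(1)$,

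$$\|P_V\boldsymbol x\|^2/n\ge\Psi_\lambda((q-\delta)_+)-2\delta.$$

Apply Lemma 7 and let $\delta\to0$. ∎

### Proof of Lemma 2

Let $q=Q_0(\lambda)$. We may assume $q>\psi(0)$. Fix $0<\zeta<q-\psi(0)$ and define $\gamma_0$ by $\psi(\gamma_0)=q-\zeta$. Split the input into $\mathbf T$ at level $\lambda$ and a held-out copy. Write $\boldsymbol x=(\boldsymbol\xi,\boldsymbol x')$ with $\boldsymbol\xi\in\mathbb R^M$.

**Step 1: the algorithm succeeds on $M$ coordinates.** Take an algorithm attaining $q$ with a sufficiently small $\delta$, and conjugate it by a uniformly random permutation. Normalize its output to $\|\hat{\boldsymbol x}\|^2=n$. Set to zero the coordinates larger than $K$ in absolute value, and round the others toward zero to a grid of mesh $\delta$. Call the resulting estimator $A$.

These operations do not increase the norm. At most $n/K^2$ coordinates are set to zero, and on them

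$$\sum x_i^2\le n/K+\sum_{i\le n}x_i^2\,\mathbf 1\{x_i^2>K\}.$$

By Cauchy–Schwarz, $\langle\hat{\boldsymbol x},\boldsymbol x\rangle/n$ therefore changes arbitrarily little, with high probability, if $K$ is large and $\delta$ is small.

Let $\boldsymbol z$ be the first $M$ output coordinates of $A$. By exchangeability, the pairs $(z_i,\xi_i)$ are a uniform sample from all $n$ pairs. Apply Chebyshev's inequality to the sample means of $z_i\xi_i$ and $z_i^2$. For every sufficiently large fixed $M$ and all large $n$, this gives

$$\mathbb P(\mathcal E)\ge1-\zeta,\qquad\mathcal E=\big\{\langle\boldsymbol z,\boldsymbol\xi\rangle^2>(q-\zeta/2)M\|\boldsymbol z\|^2\big\}.\tag{7}$$

The signal outside the core and the border has squared norm $O(1/n)$ in probability. From now on those entries are pure noise, which changes (7) by $o(1)$.

**Step 2: a weak scalar channel cannot succeed.** Suppose instead that $\boldsymbol z$ is any randomized function of $\boldsymbol y=\sqrt{\gamma_0}\,\boldsymbol\xi+\boldsymbol g$, with $\boldsymbol g$ standard Gaussian. Put $\boldsymbol m=\mathbb E[\boldsymbol\xi\mid\boldsymbol y]$. For $\boldsymbol z\ne0$,

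$$|\langle\boldsymbol z,\boldsymbol\xi\rangle|/\|\boldsymbol z\|\le\|\boldsymbol m\|+|\langle\boldsymbol z,\boldsymbol\xi-\boldsymbol m\rangle|/\|\boldsymbol z\|.$$

As $M\to\infty$, $\|\boldsymbol m\|^2/M\to q-\zeta$ in probability. Given $\boldsymbol y$, the $\xi_i$ are independent, so the last term has second moment at most $\mathbb E\max_i\operatorname{Var}(\xi_i\mid y_i)$. This is $o(M)$, being the expected maximum of $M$ i.i.d. integrable variables.

We can thus fix $M$ so that (7) holds and every such procedure has $\mathbb P(\mathcal E)\le1/4$. The same bound holds for every $\gamma\le\gamma_0$, since a weaker channel can be simulated by adding noise.

**Step 3: the melon matrix of the gradient.** Fix the core. Let $f_{\boldsymbol z}(\mathbf Y)$ be the probability that the first $M$ outputs equal $\boldsymbol z$ when the border is $\mathbf Y$. Define

$$\tilde f_{\boldsymbol z}(\mathbf Y)=\mathbb E_{\mathbf G}f_{\boldsymbol z}\Big(\tfrac{\mathbf Y+\mathbf G}{\sqrt2}\Big),\qquad\text{so that}\qquad\nabla\tilde f_{\boldsymbol z}(\mathbf Y)=\mathbb E_{\mathbf G}\Big[f_{\boldsymbol z}\Big(\tfrac{\mathbf Y+\mathbf G}{\sqrt2}\Big)\mathbf G\Big].$$

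Bessel's inequality gives $\sum_{\boldsymbol z}\|\nabla\tilde f_{\boldsymbol z}\|^2\le\sum_{\boldsymbol z}\mathbb E_{\mathbf G}f_{\boldsymbol z}^2\le1$. A record in Algorithm 1 has expectation

$$\boldsymbol H=\sum_{\boldsymbol z}\sum_{a\ne a'}\mathbb E_{\mathbf Y}\Big[(\nabla\tilde f_{\boldsymbol z})^a_{(a')}\big((\nabla\tilde f_{\boldsymbol z})^a_{(a')}\big)^\top\Big].\tag{8}$$

Hence $\boldsymbol H\succeq0$ and $\operatorname{Tr}\boldsymbol H\le k-1$. A record has mean squared Frobenius norm $O(n^k)$, so $\|\hat{\boldsymbol H}-\boldsymbol H\|_{\rm op}\le\tau/2$ with probability $1-o(1)$. On that event,

$$\dim V\le2k/\tau,\qquad\boldsymbol u^\top\boldsymbol H\boldsymbol u\le2\tau\|\boldsymbol u\|^2\quad\text{for }\boldsymbol u\perp V.\tag{9}$$

The reduction gives up if $\dim V$ exceeds this bound.

**Step 4: only the projection on $V$ matters.** Condition on the core, $\boldsymbol x'$ and $V$, all of which are independent of $\boldsymbol\xi$ and of the true border noise. Assume (9) and $\|\boldsymbol x'\|^2\le2n$.

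Let $\boldsymbol\mu(\boldsymbol u)$ be the border whose block $a$ is

$$\sqrt{\lambda/(kn^{k-1})}\;\boldsymbol u\otimes\dots\otimes\boldsymbol\xi\otimes\dots\otimes\boldsymbol u,$$

with $\boldsymbol\xi$ at position $a$. The true border is $\boldsymbol\mu(\boldsymbol x')$ plus noise. Put $\boldsymbol x_\perp=\boldsymbol x'-P_V\boldsymbol x'$ and $\boldsymbol\mu_s=\boldsymbol\mu(P_V\boldsymbol x'+s\boldsymbol x_\perp)$ for $s\in[0,1]$. When the border has mean $\boldsymbol\mu_s$, the output $\boldsymbol z$ has probability

$$p_{\boldsymbol z}(s)=\mathbb E_{\mathbf Y}\tilde f_{\boldsymbol z}(\sqrt2\,\boldsymbol\mu_s+\mathbf Y).$$

Differentiate in $s$, then use the Gaussian shift formula and Cauchy–Schwarz:

$$|p_{\boldsymbol z}'(s)|\le\sqrt2\,e^{\|\boldsymbol\mu_s\|^2}\big(\mathbb E_{\mathbf Y}\langle\nabla\tilde f_{\boldsymbol z}(\mathbf Y),\dot{\boldsymbol\mu}_s\rangle^2\big)^{1/2}.$$

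We have $\|\boldsymbol\mu_s\|^2\le2^{k-1}\lambda\|\boldsymbol\xi\|^2$. The derivative $\dot{\boldsymbol\mu}_s$ has one rank-one term for each pair $a\ne a'$. That term has $\boldsymbol\xi$ at position $a$, $\boldsymbol x_\perp$ at position $a'$, and vectors of squared norm at most $2n$ elsewhere. By (8) and (9),

$$\mathbb E_{\mathbf Y}\langle\nabla\tilde f_{\boldsymbol z},\dot{\boldsymbol\mu}_s\rangle^2\le k^2\frac{\lambda}{kn^{k-1}}\|\boldsymbol\xi\|^2(2n)^{k-2}\,\boldsymbol x_\perp^\top\boldsymbol H\boldsymbol x_\perp\le k2^k\lambda\|\boldsymbol\xi\|^2\tau.$$

These bounds do not depend on $n$, and $\boldsymbol z$ takes a bounded number of values. Restricting $\boldsymbol\xi$ to a ball of probability at least $7/8$, we can therefore fix $\tau$ so that the laws of $(\boldsymbol\xi,\boldsymbol z)$ at $s=0$ and $s=1$ are within $1/4$ in total variation.

**Step 5: conclusion.** At $s=0$, up to an orthogonal change of coordinates, the border consists of $\sqrt\gamma\,\boldsymbol\xi+\boldsymbol g$ and independent noise, where

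$$\gamma=\lambda r^{k-1},\qquad r=\|P_V\boldsymbol x'\|^2/n.$$

If $\gamma\le\gamma_0$, Steps 2 and 4 bound the conditional probability of $\mathcal E$ by $1/2$. Comparing with (7) gives $\mathbb P(\gamma\le\gamma_0)\le2\zeta+o(1)$. Equivalently,

$$\mathbb P\big(\psi(\lambda r^{k-1})>q-\zeta\big)\ge1-2\zeta-o(1).$$

Since $r\le1+o(1)$ in probability and $\zeta$ is arbitrary, $\Psi_\lambda(1)\ge q$. Let $q'\in(0,1]$ solve $\Psi_\lambda(q')=q$. For any $\delta>0$, a small enough $\zeta$ gives $r\ge q'-\delta$ with probability at least $1-\delta$. By Lemma 7, $q'$ is attainable at level $\lambda'$. ∎

### Proof of Theorem 3

For $\lambda<\lambda_1<\lambda_2$, Lemmas 1 and 2 give

$$Q_0(\lambda_2)\ge\Psi_{\lambda_1}(Q_0(\lambda_1)),\qquad\Psi_{\lambda_1}(Q_0(\lambda_2))\ge Q_0(\lambda_1).$$

Let $\lambda_2\downarrow\lambda$. Both values of $Q_0$ tend to $Q(\lambda)$, so $Q(\lambda)=\Psi_\lambda(Q(\lambda))$ by continuity.

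Suppose $Q(\lambda)>0$ and let $\lambda'>\lambda$. Since $\psi$ is strictly increasing,

$$Q(\lambda')=\Psi_{\lambda'}(Q(\lambda'))>\Psi_\lambda(Q(\lambda')).$$

Thus $Q(\lambda')$ is not a fixed point of $\Psi_\lambda$, and so $Q(\lambda')>Q(\lambda)$. As $Q$ is right-continuous, the values $Q(\lambda')$ are the required points. ∎

### Proof of Theorem 4

Put $\vartheta=\sqrt\rho$ and $J=\lceil2(k+8)\log n/\log(1/\vartheta)\rceil$. Constants depend only on $k,\alpha,\eta$, and $n$ is large. For a multi-index $\kappa$, with $\mathrm{He}_\kappa$ the corresponding Hermite polynomial,

$$\partial^\kappa\Phi(\mathbf T)=(\rho/\sigma)^{|\kappa|}\,\mathbb E\big[\chi(\rho\mathbf T+\sigma\mathbf G)\,\mathrm{He}_\kappa(\mathbf G)\big].\tag{10}$$

So all derivatives of $\Phi$ are bounded, and $\|\nabla\Phi\|\le\rho/\sigma$. This justifies the integrations by parts and termwise Hermite expansions below.

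The plan is to show that $\mathcal B$ and $\mathcal F$ preserve a normalized signal, while repeated use of $\mathcal B$ shrinks the norm geometrically. The norm must then grow again under $\mathcal F$, and it can grow only in the direction of the spike.

**Step 1: the initial signal.** For the analysis, take $\mathbf T=\varepsilon\boldsymbol x^{\otimes k}+\mathbf Z$ with $\boldsymbol x\sim\mathcal N(0,I_n)$, and let $\varphi(\varepsilon)=\mathbb E\Phi(\mathbf T)$. Put $\varepsilon_1=\beta\rho^{-2}n^{-k/2}\le1$.

At $\varepsilon_1$, the test sees strength $\rho\varepsilon_1\|\boldsymbol x\|^k$, which lies in $[\beta,(1+\eta)\beta]$ with high probability. Hence $\varphi(\varepsilon_1)-\varphi(0)\ge\alpha-o(1)$. Also $|\varphi'|=O(n^{k/2})$, so $\varphi(n^{-k})-\varphi(0)=o(1)$. By the mean value theorem in $\log\varepsilon$, we can fix $\varepsilon\in[n^{-k},\varepsilon_1]$ with

$$\varepsilon\varphi'(\varepsilon)\ge\alpha/(2k\log n).$$

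Define $s$ and $t$ by

$$s^{k-2}\varepsilon\sqrt{kn}=1,\qquad t=s^2/\sqrt n=(k\varepsilon^2n^{k/2})^{-1/(k-2)}.$$

The bounds on $\varepsilon$ give $\log^6n\le t\le n^6$, and in particular $s\ge1$. For $f$ of order $j$, set

$$N_{\boldsymbol x}(f)=s^{-j}\,\mathbb E_{\mathbf Z}\langle f(\mathbf T),\boldsymbol x^{\otimes j}\rangle,\qquad N(f)=\mathbb E_{\boldsymbol x}N_{\boldsymbol x}(f).$$

Then

$$N(\nabla\Phi)=s^{-k}\varphi'(\varepsilon)=\frac{\sqrt k\,\varepsilon\varphi'(\varepsilon)}t\ge\frac{\alpha}{2\sqrt k\,t\log n}.\tag{11}$$

**Step 2: backward operations shrink the norm.** Fix $\boldsymbol x$. As a function of $\mathbf Z$, $\Phi$ is $U_\rho$ applied to a function with values in $[0,1]$. Its Hermite components therefore satisfy $\|\Phi_d\|_2=\rho^d\omega_d$ with $\sum_d\omega_d^2\le1$.

Let $w$ be a word of length at most $J$ with $r$ letters $\mathcal B$. Each $\mathcal C_a$ preserves the degree and has norm at most $1$. Each $\mathcal B$ lowers the degree by one, and by Lemma 8 its squared norm on degree at most $d$ is at most $1+k^2d/n$. So the tensors $w\nabla\Phi_d$ are orthogonal, vanish for $d\le r$, and satisfy

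$$\|w\nabla\Phi_d\|_2^2\le d\,e^{k^2dJ/n}\rho^{2d}\omega_d^2\le K_0^2\rho^d\omega_d^2,\qquad K_0^2=\sup_dd\rho^{d/2}.\tag{12}$$

Summing over $d>r$ gives, for every $\boldsymbol x$,

$$\|w\nabla\Phi\|_2\le K_0\vartheta^r.\tag{13}$$

**Step 3: backward operations preserve the signal.** Differentiation in $x_i$ acts on functions of $\mathbf T$ as $\varepsilon\sqrt k\sum_Sx_S\partial_{i|S}$. For $f$ of order $j\ge1$, Gaussian integration by parts in the first factor $\boldsymbol x$ gives

$$N(f)=N(\mathcal Bf)+\frac1t\sum_{a=2}^jN(\mathcal C_af).\tag{14}$$

This is a Schwinger–Dyson equation, of the kind used for tensor models in Gurau (2017). Starting from $\nabla\Phi$, apply it $J$ times, and stop a branch when its order reaches zero. Call those words *closed* and the others *open*. A word with $r$ letters $\mathcal B$ and $c$ contractions has coefficient $t^{-c}$ and order $k+(k-2)r-2c\le kJ$.

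For each $c$ there are at most $(kJ^2)^c$ open words. The same bound holds for closed words, because $c$ determines their length. A closed word has $c\ge2$, since $k\ge3$. By (13), closed words contribute at most

$$K_0\sum_{c\ge2}(kJ^2/t)^c=O(\log^4n/t^2)$$

in absolute value, which is negligible compared with (11). Open words thus contribute at least $n^{-7}$. They have $r+c=J$, so

$$\sum_{\text{open}}t^{-c}\vartheta^{r-J}\le\sum_{c\ge0}\big(kJ^2/(t\vartheta)\big)^c\le2.$$

Hence, for some open word $w$, the tensor $g_0=w\nabla\Phi$ has $N(g_0)\ge\frac12n^{-7}\vartheta^{r-J}$.

The event $|\|\boldsymbol x\|^2/n-1|>n^{-1/4}$ has probability $e^{-\Omega(\sqrt n)}$. If $j$ is the order of $g_0$, then $|N_{\boldsymbol x}(g_0)|\le K_0\|\boldsymbol x\|^j$ and $\mathbb E\|\boldsymbol x\|^{2j}=n^{O(J)}$. That event therefore contributes $e^{-\Omega(\sqrt n)}$ to $N(g_0)$, and we can fix $\boldsymbol x$ with

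$$\big|\|\boldsymbol x\|^2/n-1\big|\le n^{-1/4},\qquad N_{\boldsymbol x}(g_0)\ge\tfrac14n^{-7}\vartheta^{r-J}.\tag{15}$$

**Step 4: forward operations expose the spike.** Since $T_{i|S}=Z_{i|S}+\varepsilon\sqrt k\,x_ix_S$,

$$(\mathcal Fg)_{i,I}=(\mathcal B^*g)_{i,I}+\varepsilon\sqrt{k/n}\;x_i\sum_Sx_Sg_{S,I}.\tag{16}$$

The first term has mean zero, so $N_{\boldsymbol x}(\mathcal Fg)=(\|\boldsymbol x\|^2/n)N_{\boldsymbol x}(g)$.

Put $g_i=\mathcal F^ig_0$, and continue until the order is at most $k-2$. This takes $m\le J+2$ steps. At the end $N_{\boldsymbol x}(g_m)\le n^k\|g_m\|_2$, so (15) gives

$$\|g_m\|_2\ge\tfrac18n^{-k-7}\vartheta^{r-J}.$$

Let $e_i=K_0\vartheta^{r-i/2}$. By (13), $\|g_0\|_2\le e_0$. Since $\vartheta^{-J/2}\ge n^{k+8}$, we also have $\|g_m\|_2>e_m$. So some $i\ge1$ satisfies

$$\|g_{i-1}\|_2\le e_{i-1}=\sqrt\vartheta\,e_i,\qquad\|g_i\|_2>e_i\ge n^{-O(1)}.\tag{17}$$

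Write $g_{i-1}=g'+g''$, where $g'$ comes from the components $\Phi_d$ with $d\le\sqrt n$. Then $g'$ has degree at most $2\sqrt n$, and Lemma 8 gives $\|\mathcal B^*g'\|_2\le(1+o(1))\|g'\|_2$.

By (16) and Lemma 8, both $\mathcal F$ and $\mathcal B^*$ have norm at most $n^ke^{k^2(d+1)/n}$ on polynomials of degree at most $d$. Together with (12), this bounds $\|g''\|_2$ and $\|\mathcal B^*g''\|_2$ by

$$n^{O(J)}\sum_{d>\sqrt n}\rho^{d/4}=e^{-\Omega(\sqrt n)}.$$

Let $P_\perp$ project the first index orthogonally to $\boldsymbol x$. It removes the last term of (16), so by (17),

$$\|P_\perp g_i\|_2^2\le\|\mathcal B^*g_{i-1}\|_2^2\le(\vartheta+o(1))\|g_i\|_2^2.\tag{18}$$

The function $g_i(\mathbf T)$ is orthogonally equivariant. Thus (17) and (18) hold for every unit spike $\boldsymbol v$ at strength $b_0=\varepsilon\|\boldsymbol x\|^k$. Note that $b_0+1\le\beta\rho^{-3}$.

**Step 5: one trial.** Each entry of $g_i$ is a sum of $n^{O(J)}$ terms with bounded coefficients. Each term is a monomial of degree $O(J)$ in $\mathbf T$ times a derivative of $\Phi$ of order $O(J)$. By (10), $n^{O(J)}$ calls to the test give an estimate $\hat g$ such that, at strength $b_0$,

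$$\mathbb E\|\hat g-g_i\|^2=o(\|g_i\|_2^2),\qquad\mathbb E\|\hat g\|^4\le n^{O(J)}.$$

Put $c_0=(1-\vartheta)/2$ and $W=\|\boldsymbol v^\top\hat g_{(1)}\|^2-c_0\|\hat g\|^2$. By (17) and (18), $\mathbb EW\ge n^{-O(1)}$. Therefore

$$\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\ge n^{-O(J)}.$$

If $W>0$, some column has overlap above $c_0$. We call the output of such a column a success. Algorithm 2 guesses $w$, $i$ and the column with probability $n^{-O(J)}$, so its success probability at strength $b_0$ is $p_0\ge n^{-O(J)}$. By the Gaussian shift formula and Cauchy–Schwarz, it is at least $p_0^2/e$ throughout $[b_0,b_0+1]$.

**Step 6: amplification.** Split the input into $\mathbf T_0$ of strength $\rho\beta'$ and two held-out copies of strength $\sigma\beta'/\sqrt2$. In each trial, form $\mathbf T_1=\rho\mathbf T_0+\sigma\mathbf G$ with fresh $\mathbf G$. Its strength is $\rho^2\beta'\ge\beta\rho^{-3}$. Multiply this strength by a uniform number in $[0,1]$ by adding further noise, and run Algorithm 2.

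The final strength lies in $[b_0,b_0+1]$ with probability at least $n^{-k}$. So a trial succeeds with probability at least $p=n^{-C_1J}$, for a constant $C_1$.

Let $h\in[0,1]$ be the success probability as a function of the noise in $\mathbf T_1$. Given $\mathbf T_0$, the success probability is $U_\rho h$, evaluated at the noise in $\mathbf T_0$. Since $\mathbb Eh^\nu\ge p$, inequality (6) and Markov's inequality give

$$\mathbb P\big(U_\rho h<(p/n)^{1/\nu}\big)\le1/n.$$

Hence $\lceil n(n/p)^{1/\nu}\rceil=n^{O(\log n)}$ trials include a success with probability $1-o(1)$.

Apply Lemma 7 with the first held-out copy. Its error is $O(\log n/\beta')=o(1)$, so the selected vector $\boldsymbol u$ has overlap at least $c_0/2$. Finally, output the contraction of the second held-out copy with $\boldsymbol u^{\otimes(k-1)}$. It equals $\mu\boldsymbol v+\boldsymbol g$, with $|\mu|=\Omega(\beta')$ and $\boldsymbol g\sim\mathcal N(0,I_n)$. With probability $1-o(1)$, its component along $\boldsymbol v$ has size at least $|\mu|/2$, and the rest has squared norm at most $2n$. This gives the stated overlap. ∎

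### Proof of Corollary 5

By Theorem 3, $Q(\lambda)$ is a fixed point other than $q_2$. If it exceeds $q_1$, it equals $q_3$, and then $Q_0(\lambda')\ge q_3$ for every $\lambda'>\lambda$. The last claim is Theorem 3 for the class of all estimators. ∎

### Proof of Corollary 6

Part (a) is Theorem 4, applied with $\min(\eta,1)$.

For (b), use the closed class of time $R(n)n^{O(\log n)}$. At any level $\lambda_1>\lambda$, the strength in (2) exceeds $(1+\eta)\beta$ with high probability, for some fixed $\eta\in(0,1)$. Theorem 4 then gives $Q(\lambda_1)>0$.

For the Gaussian prior, $\psi(\gamma)=\gamma/(1+\gamma)$. For $q>0$, the difference $\Psi_{\lambda_1}(q)-q$ thus has the sign of $\lambda_1q^{k-2}(1-q)-1$, which is unimodal on $[0,1]$. By Theorem 3, $Q(\lambda_1)$ is its largest root $q_+(\lambda_1)$. Letting $\lambda_1\uparrow\lambda'$ gives $Q_0(\lambda')\ge q_+(\lambda')$. By Theorem 3 for the class of all estimators, no larger overlap is attainable at level $\lambda'$. ∎

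### Proof of Lemma 7

Each $\langle\mathbf T',\boldsymbol u_l^{\otimes k}\rangle$ is $b\langle\boldsymbol u_l,\boldsymbol v\rangle^k$ plus a standard Gaussian. With probability at least $1-1/n$, all $N$ of these Gaussians are at most $\sqrt{2\log(2nN)}$ in absolute value. The claim follows from the triangle inequality. ∎

### Proof of Lemma 8

By summing over $I$, we may assume that $g$ has order $k-1$. Let $\iota_{i,a}g$ be the tensor obtained by inserting the $i$-th basis vector at position $a$, and put $u^i=k^{-1/2}\sum_a\iota_{i,a}g$. Then $\sqrt n\,(\mathcal B^*g)_i=\delta(u^i)$. We sum (5) over $i$.

For $a\ne a'$, the sum $\sum_i\langle\iota_{i,a}g,\iota_{i,a'}g\rangle$ is the inner product of $g$ with a copy of $g$ whose positions are permuted. Therefore

$$\sum_i\|u^i\|^2\le(n+k-1)\|g\|^2.$$

The field $u^i$ is supported on the set $E_i$ of entries that contain the index $i$. Hence

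$$\sum_{e,e'}\partial_eu^i_{e'}\,\partial_{e'}u^i_e\le\sum_{e\in E_i}\|\partial_eu^i\|^2\le k\sum_{e\in E_i}\|\partial_eg\|^2.$$

Each entry lies in at most $k$ sets $E_i$, and $\|\nabla g\|_2^2\le d\|g\|_2^2$. Altogether, $n\|\mathcal B^*g\|_2^2\le(n+k-1+k^2d)\|g\|_2^2$. ∎
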